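\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\title{\textbf{A Note on Universal Approximation\\ with Zero Boundary Values}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note we determine the activations for which neural networks that vanish exactly on the boundary of a domain are dense in $H^1_0$. Earlier results use ReLU-type networks with at least two hidden layers, and the question of which activations work was left open. We prove that on every convex polytope one hidden layer suffices, for every non-polynomial activation. For ReLU$^k$ on simple polytopes, which include all convex polygons, boxes and simplices, such networks also attain the Sobolev rate $n^{-(s-r)/d}$ known without boundary conditions. We further characterize the activations that work on all bounded open sets, and show that one hidden ReLU layer works on every polygon, convex or not. The proofs rest on taking finite differences of a neuron in its weights.
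\end{abstract}

\section{Introduction}
We ask when a plain neural network can satisfy a homogeneous Dirichlet condition exactly and still be a universal approximator. We first recall the model and what is known about the boundary condition.

\subsection{Shallow Networks}
Throughout, $d\ge2$ and the activation $\sigma:\R\to\R$ is locally Lipschitz. We write $\sigma_k(z)=\max\{z,0\}^k$ for ReLU$^k$, $k\ge1$.

\begin{defn}[Shallow network]
A $\sigma$-network is an alternating composition of affine maps and coordinatewise applications of $\sigma$, beginning and ending with an affine map. A shallow network with $n$ units is a function $\sum_{j=1}^n c_j\sigma(w_j(x))$, where $c_j\in\R$ and each $w_j$ is affine.
\end{defn}

Shallow networks are universal on compact sets if and only if $\sigma$ is not a polynomial \cite{llps}. For $\sigma_k$, they approximate functions in $H^s$ at the rate $n^{-(s-r)/d}$ in the $H^r$ norm. This is proved in \cite{msx,lmx} for $s\le k+(d+1)/2$. None of these approximants is required to meet a boundary condition.

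\subsection{Zero Boundary Values}
Neural PDE solvers such as the deep Ritz method \cite{eyu} minimize an energy over a class of networks. For a Dirichlet problem one would like that class to lie in $H_0^1$. Recall that a Lipschitz function that vanishes on the boundary of a bounded open set $\Omega$ belongs to $H^1_0(\Omega)$.

\begin{defn}[Zero-boundary universality]
A class of networks is zero-boundary universal on $\Omega$ if its members that vanish at every point of $\partial\Omega$ are dense in $H^1_0(\Omega)$.
\end{defn}

The closest earlier result comes from writing finite element functions as networks.

\begin{thm}[Dondl, M\"uller and Zeinhofer \cite{dmz}]\label{thm:old}
ReLU networks with $\lceil\log_2(d+1)\rceil$ hidden layers are zero-boundary universal on every bounded open subset of $\R^d$.
\end{thm}

The recent representation theorem of \cite{two} lowers the depth to two hidden layers, and \cite{hjx} gives two-hidden-layer representations of higher-order finite elements. M\"uller and Zeinhofer \cite{mz} point out that Theorem \ref{thm:old} depends on special properties of ReLU, and leave open for which activations such a statement holds.

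The finite element route needs networks with compact support. These do not exist for analytic activations such as $\tanh$. They do not exist with one hidden layer either, since Lu \cite{lu} showed that a nonzero shallow network is never integrable. Apart from special cases such as sine series on a box, analyses of these networks therefore add a boundary penalty, which weakens the error bounds \cite{xu,mz}, or leave the class of networks by multiplying with a cutoff function \cite{ss,hn,tfzz}.

We answer the question about activations on each convex polytope (Theorem \ref{thm:convex}) and for the family of all bounded open sets (Theorem \ref{thm:open}). We also reduce the depth in Theorem \ref{thm:old} to one on all polygons (Theorem \ref{thm:plane}), and prove rates with exact boundary values (Theorem \ref{thm:rate}).

\section{Main Result}
The argument of \cite{lu} removes the terms of a sum one at a time, each by a difference along a direction in which that term is constant. We use it with the roles of inputs and weights exchanged. If $x$ lies on a hyperplane $\{a=0\}$, then $\sigma(w(x))$ is constant as a function of $w$ along the direction $a$. So one difference in $w$ removes the values on one hyperplane, and these differences commute.

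Fix affine functions $a_1,\dots,a_m$ with unit gradients and distinct zero sets $H_1,\dots,H_m$. Put $Z=\bigcup_iH_i$. Let $B$ be an open cube that meets every $H_i$ and contains the closure of the domain under discussion.

\begin{defn}[Block]
For $\psi:\R\to\R$, an affine function $w$ and $h\in\R^m$, the associated $\psi$-block is
\begin{equation}
D_h[\psi,w](x)=\sum_{T\subseteq[m]}(-1)^{m-|T|}\,\psi\Big(w(x)+\sum_{i\in T}h_ia_i(x)\Big).
\end{equation}
\end{defn}

Every block vanishes on $Z$, because on $H_i$ the terms $T$ and $T\cup\{i\}$ cancel for each $T\not\ni i$. A $\sigma$-block is a shallow network with $2^m$ units. If $\psi$ is a univariate shallow $\sigma$-network with $J$ units, then a $\psi$-block is a linear combination of $J$ $\sigma$-blocks. Our key lemma says that vanishing on $Z$ is the only restriction on what blocks can approximate.

\begin{lem}\label{lem:key}
Suppose $\sigma$ is not a polynomial. Every Lipschitz function on $\overline B$ that vanishes on $Z\cap\overline B$ is a limit of linear combinations of $\sigma$-blocks, simultaneously in $H^1(B)$ and uniformly.
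\end{lem}

\begin{proof}
First, univariate shallow networks are dense in $H^1(I)$ for every bounded interval $I$, by the argument of \cite{llps}. Indeed, translation is continuous in $H^1_{\rm loc}$, so their closure contains $z\mapsto(\sigma*\eta)(\alpha z+\beta)$ for all $\eta\in C_c^\infty$ and $\alpha,\beta\in\R$. Differentiating $j$ times in $\alpha$ at $0$ gives $z^j(\sigma*\eta)^{(j)}(\beta)$. As $\sigma$ is not a polynomial, the coefficient is nonzero for some $\eta,\beta$. So the closure contains all polynomials.

Let $X$ be the closed span of the $\sigma$-blocks in the norm $\|\cdot\|_{H^1(B)}+\|\cdot\|_\infty$. If $w$ is nonconstant and $h$ is small, all $2^m$ arguments of $\psi$ are nonconstant. Then $\psi\mapsto D_h[\psi,w]$ is continuous from $H^1(I)$ to this norm, for a large enough $I$. Hence for each polynomial $\psi$ the space $X$ contains
\[
D_h[\psi,w]=\prod_{i=1}^m(h_ia_i)\int_{[0,1]^m}\psi^{(m)}\Big(w+\sum_it_ih_ia_i\Big)\,dt .
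\]
Divide by $\prod_ih_i$ and let $h\to0$. With $Q=\prod_ia_i$, we get $Qw^j\in X$ for all $j\ge0$. The powers $w^j$ span the polynomials, which are dense in $C^1(\overline B)$. Thus $Q\,C^1(\overline B)\subseteq X$. In particular $X$ contains every smooth function that vanishes near $Z\cap\overline B$.

Finally, let $v$ be as in the statement, extended to a Lipschitz function on $\R^d$. The functions $\operatorname{sgn}(v)\max\{|v|-\delta,0\}$ vanish near $Z\cap\overline B$, so mollification shows that they lie in $X$. They converge to $v$ as $\delta\to0$.
\end{proof}

\begin{thm}\label{thm:convex}
Let $\Omega\subset\R^d$ be a nonempty bounded open convex polytope. Shallow $\sigma$-networks are zero-boundary universal on $\Omega$ if and only if $\sigma$ is not a polynomial.
\end{thm}

\begin{proof}
Let the $H_i$ be the facet hyperplanes, so that $\partial\Omega\subseteq Z$ and $Z\cap\Omega=\emptyset$. Every $u\in C_c^\infty(\Omega)$, extended by zero, vanishes on $Z$, and Lemma \ref{lem:key} applies. If $\sigma$ is a polynomial, shallow networks lie in a finite-dimensional space.
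\end{proof}

Convexity cannot simply be dropped. For analytic $\sigma$, a network of any depth that vanishes on a facet vanishes on its whole hyperplane. Universality then fails as soon as that hyperplane meets $\Omega$, as it does for an L-shaped domain. The following notion identifies the activations that handle all domains.

\begin{defn}[Dead zone]
The activation $\sigma$ has a dead zone if some univariate $\sigma$-network $g$ vanishes on an open interval but not identically.
\end{defn}

Analytic activations have no dead zone. A non-polynomial activation that is polynomial on some interval, such as ReLU$^k$, leaky ReLU or ELU, has one with $g$ shallow: take a high-order difference of $\sigma$ with a suitable small step.

\begin{thm}\label{thm:open}
The class of all $\sigma$-networks is zero-boundary universal on every bounded open subset of $\R^d$ if and only if $\sigma$ has a dead zone. If $g$ has $L$ hidden layers, then $L+1$ hidden layers suffice.
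\end{thm}

\begin{proof}
Suppose there is no dead zone. Let $\mathcal F_j$ consist of the univariate networks with at most $j$ units, parameters bounded by $j$, and supremum norm at least $1/j$ on $[0,1]$. This set is compact in $C[0,1]$, and no member vanishes on all of $(2^{-j-1},2^{-j})$. By compactness, this interval has a finite subset $K_j$ on which no member of $\mathcal F_j$ is identically zero. Consider the open set
\[
\Omega=(0,1)^d\setminus\Big\{x:\ x_1\in\bigcup_jK_j,\ x_2\le\tfrac12\Big\}.
\]
Take a network that vanishes on $\partial\Omega$, and restrict it to a line through the cube that is parallel to the first axis and has $x_2\le\frac12$. The restriction vanishes on every $K_j$, so it belongs to no $\mathcal F_j$ and is zero on $[0,1]$. Thus the network vanishes on half of the cube, and universality fails.

Now suppose $g$ exists. After an affine change of variable, $g=0$ on $[-1,0]$ and the support of $g_+=g\mathbf 1_{[0,\infty)}$ starts at $0$. Let $G$ be the span of the functions $g(\alpha z-\beta)$ with $\alpha\in\R$ and $0<\beta<1$. Every member of $G$ vanishes near $0$.

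We claim that the derivatives of members of $G$ are dense in $L^2(-R,R)$ for every $R>0$. Let $f$ be orthogonal to them and put $\alpha=1/(2R)$. Then
\[
\int_{-R}^Rg_+'(\alpha z-\beta)f(z)\,dz=0\qquad\text{for all }\beta>0 .
\]
For $\beta<\frac12$ this is orthogonality, and for $\beta\ge\frac12$ the integrand is zero. Titchmarsh's theorem \cite{tit} states that for locally integrable functions with supports bounded below, the infima of the supports add under convolution. It gives $f=0$ on $(0,R)$. Using $-\alpha$ gives $f=0$ on $(-R,0)$, which proves the claim.

Let $u\in C_c^\infty(\Omega)$ with $|u|<R$, and choose $\varphi\in G$ with $\|\varphi'-1\|_{L^2(-R,R)}\le\delta$. Then $|\varphi(u)-u|\le\delta\sqrt R$. With $P(z)=\int_0^z|\varphi'-1|^2$ we also have
\[
\int|\nabla(\varphi(u)-u)|^2=\int\nabla P(u)\cdot\nabla u=-\int P(u)\operatorname{div}\nabla u\le\delta^2\|\operatorname{div}\nabla u\|_1 .
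\]
So it is enough to approximate $\varphi(u)$. The existence of $g$ shows that $\sigma$ is not a polynomial. Lemma \ref{lem:key} with $m=0$ gives shallow networks $N_j\to u$ in $H^1(B)$ and uniformly. The networks $\varphi(N_j)$ have $L+1$ hidden layers and vanish on $\partial\Omega$ for large $j$. They are bounded in $H^1$ and converge uniformly to $\varphi(u)$, so they converge weakly in $H^1$. The networks of this depth that vanish on $\partial\Omega$ form a linear space, whose weak and norm closures agree.
\end{proof}

For ReLU$^k$, two hidden layers can be necessary even on a polytope. Let $\Omega\subset\R^3$ be the interior of
\[
([-2,2]^2\times[-1,0])\cup([-1,1]^2\times[0,1]).
\]
On the plane $x_3=0$, a shallow network equals a polynomial plus $\sum_jc_j\sigma_k(w_j)$, with distinct lines $\{w_j=0\}$. If it vanishes on $\partial\Omega$, it vanishes between the two squares. Every line meeting $(-2,2)^2$ crosses that region, so its coefficient is zero. The restriction is then a polynomial on $(-2,2)^2$, hence zero. The network thus vanishes on $(-1,1)^2\times\{0\}\subset\Omega$, which rules out density.

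For ReLU in the plane there is no such obstruction. To show this we remove differences one at a time. In the next lemma, blocks are formed on $\R$ from arbitrary nonzero affine functions.

\begin{lem}\label{lem:hat}
Let $I$ be a compact interval and $I_0\subset I$ an open interval. Let $a_1,\dots,a_m$ be affine functions on $\R$ with no zero in $I_0$. Every continuous piecewise linear function $p$ with compact support in $I_0$ agrees on $I$ with a linear combination of $\sigma_1$-blocks.
\end{lem}

\begin{proof}
Call $i$ \emph{right} if $a_i$ has a zero to the right of $I_0$, and \emph{left} otherwise. Write $t_i$ for the zero of $a_i$ when there is one. A block for a longer list is a combination of blocks for the original list, so we may assume there are at least two indices of each kind.

Let $\Lambda$ be any linear functional on the continuous piecewise linear functions on $I$ that vanishes on all blocks. We must show $\Lambda(p)=0$. For affine $w$ put $\Theta(w)=\Lambda(\sigma_1\circ w)$. Let $T_b$ be translation of $w$ by $b$, and $\Delta_b=T_b-1$. The function $\Theta$ is positively homogeneous. It is zero on functions negative on $I$, and linear on functions positive on $I$. Moreover $\prod_i\Delta_{h_ia_i}\Theta=0$ for all $h$.

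Say that a product of differences \emph{kills $\Theta$ on $U$} if, for each compact $K\subset U$, applying it to $\Theta$ gives zero on $K$ whenever all steps are small enough.

Let $U$ be the open convex set of $w$ that are negative at all left zeros. Suppose that $i$ is left and that $\Delta_{h_ia_i}D$ kills $\Theta$ on $U$. Slide $w\in U$ along $a_i$ to a function that is negative on $I$. We can use the constant $w(t_i)$, or, if $a_i$ is constant, $w$ minus a large constant. As $w$ ranges over a compact set, these segments stay in a compact subset of $U$. For small steps, $D\Theta$ is constant along each segment and zero at its end. So $D$ kills $\Theta$ on $U$.

Removing the left factors in turn, we find that the product of the right differences kills $\Theta$ on $U$. In the same way, the product of the left differences kills $\Theta$ on the set of $w$ that are positive at all right zeros. Here we slide to a positive constant, near which $\Theta$ is linear and is killed by any two differences.

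Both sets contain the open convex cone $C$ of increasing affine functions with a zero in $I_0$. Take a product of arbitrary small differences, one for each pair of a left index $i$ and a right index $j$. As $a_i,a_j$ are independent, the factor for this pair can be written as
\[
\Delta_{\alpha a_i+\beta a_j}=\Delta_{\alpha a_i}+T_{\alpha a_i}\Delta_{\beta a_j}.
\]
Each term of the expanded product selects one index from every pair. It therefore selects all left indices or all right indices, and the product kills $\Theta$ on $C$.

Suppose that all $(q+1)$-fold differences kill $\Theta$ on $C$, where $q\ge2$. For small $b=(b_1,\dots,b_q)$, the function $G(w;b)=\Delta_{b_1}\cdots\Delta_{b_q}\Theta(w)$ is then constant in $w$ on any given compact convex subset of $C$. The identity $\Delta_{2b_l}=(1+T_{b_l})\Delta_{b_l}$ gives $G(2w;2b)=2^qG(w;b)$, while homogeneity gives $G(2w;2b)=2G(w;b)$. So $G=0$. By descending induction, all second differences kill $\Theta$ on $C$.

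For $w,w'\in C$ and a large integer $n$, it follows that
\[
\Theta(w+w')-\Theta(w)=n\,\Delta_{w'/n}\Theta(w')=\Theta(w').
\]
Thus $\Theta$ is additive and positively homogeneous on $C$, and so respects every linear relation among elements of $C$. Finally $p=\sum_lc_l\sigma_1(w_l)$ with $w_l\in C$ and $\sum_lc_lw_l=0$. Hence $\Lambda(p)=0$.
\end{proof}

\begin{thm}\label{thm:plane}
Shallow ReLU networks are zero-boundary universal on every bounded open set $\Omega\subset\R^2$ whose boundary is a finite union of segments.
\end{thm}

\begin{proof}
Let the $H_i$ be the lines containing these segments. Points have zero $H^1$-capacity in the plane. So it suffices to approximate a continuous piecewise linear function $p$ that has compact support in $\Omega$ and vanishes near all crossing points of the lines.

On each $H_j$, the function $p$ is a finite sum of functions supported in intervals without crossing points. Apply Lemma \ref{lem:hat} to these, using the restrictions of the $a_i$ with $i\ne j$, and extend the weights to the plane. This gives a shallow network that equals $p$ on $H_j\cap\overline B$ and vanishes on the other lines. Let $N_0$ be the sum of these networks over $j$.

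Then $p-N_0$ vanishes on $Z\cap\overline B$. By Lemma \ref{lem:key} it is an $H^1$-limit of shallow networks $N$ that vanish on $Z$. The networks $N_0+N$ converge to $p$ and equal $p=0$ on $\partial\Omega$.
\end{proof}

\section{Implications on the Deep Ritz Method}
An error analysis needs rates. The proof of Lemma \ref{lem:key} divides the target by $Q$, which costs derivatives. We avoid this loss by splitting the target into frequency bands and using steps $h$ as large as the frequency.

Fix integers $k\ge1$ and $0\le r\le k$. Constants in $\lesssim$ and $O(\cdot)$ may depend on $d,k,Z,B$ and the exponents that appear. For $\lambda\ge1$, let $E_\lambda$ be the space of real $L^2$ functions whose Fourier transform $\widehat F(\omega)=\int F(x)e^{-\ii\omega\cdot x}dx$ is supported in $\{|\omega|\le\lambda\}$.

We use two facts, valid in every dimension, for $F\in E_\lambda$ and a fixed hyperplane $H=\{a=0\}$:
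\begin{equation}\label{eq:band}
\|F\|_{L^2(H)}\lesssim\lambda^{1/2}\|F\|_2,\qquad\quad
F|_H=0\ \Longrightarrow\ F/a\in E_\lambda,\quad\|F/a\|_2\lesssim\lambda\|F\|_2 .
\end{equation}
To see them, take $a=x_1$. The Fourier transform of $F|_H$ is a multiple of $\int\widehat F\,d\omega_1$, and Cauchy--Schwarz gives the first bound. If this integral vanishes, the primitive of $\widehat F$ in $\omega_1$ is supported in the same ball and has norm at most $2\lambda\|\widehat F\|_2$. This gives the second. By iteration, if $F$ vanishes on $H_i$ for all $i\in S$, then
\begin{equation}\label{eq:div}
F_S:=F\Big/\prod_{i\in S}a_i\in E_\lambda,\qquad\|F_S\|_2\lesssim\lambda^{|S|}\|F\|_2 .
\end{equation}

\begin{lem}\label{lem:bands}
Let $s>1/2$, and let $u\in H^s(\R^d)$ have norm $1$ and zero trace on each $H_i$. Then $u=\sum_{j\ge0}U_j$, where $U_j\in E_{C2^j}$ vanishes on $Z$ and $\|U_j\|_2\lesssim2^{-js}$.
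\end{lem}

\begin{proof}
By telescoping, it suffices to find for each $\lambda\ge1$ an $F\in E_{C\lambda}$ that vanishes on $Z$ and satisfies $\|u-F\|_2\lesssim\lambda^{-s}$. Start with the Fourier truncation $F$ of $u$ at radius $\lambda$. Summing the first bound of \eqref{eq:band} over the discarded dyadic shells, we get
\begin{equation}\label{eq:inv}
\|u-F\|_2\lesssim\lambda^{-s},\qquad\|F\|_{L^2(H_i)}\lesssim\lambda^{1/2-s}\quad\text{for all }i .
\end{equation}

Suppose that $F\in E_{C\lambda}$ satisfies \eqref{eq:inv} and vanishes on $H_1,\dots,H_{j-1}$. Let $x'$ be the orthogonal projection of $x$ onto $H_j$ and put $t=a_j(x)$, so that $a_i(x)=a_i(x')+\gamma_it$ for constants $\gamma_i$. Fix a real Schwartz function $\rho$ with $\rho(0)=1$ and spectrum in $[-1,1]$. Define
\[
G(x)=\rho(\lambda t)\,F_{[j-1]}(x')\prod_{i<j}a_i(x)
=\sum_{S\subseteq[j-1]}\Big(\prod_{i\in S}\gamma_i\Big)t^{|S|}\rho(\lambda t)\,F_S(x').
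\]
Then $G\in E_{(C+1)\lambda}$ vanishes on $H_1,\dots,H_{j-1}$ and equals $F$ on $H_j$.

On $H_j$, each $a_i$ with $i<j$ is a nonzero constant or defines a hyperplane. Applying \eqref{eq:band} within $H_j$ to the successive quotients gives $\|F_S\|_{L^2(H_j)}\lesssim\lambda^{|S|+1/2-s}$. Also $\|t^{|S|}\rho(\lambda t)\|_{L^2(\R)}\lesssim\lambda^{-|S|-1/2}$. Hence $\|G\|_2\lesssim\lambda^{-s}$. By \eqref{eq:band}, $F-G$ again satisfies \eqref{eq:inv}, and it vanishes on $H_1,\dots,H_j$. After $m$ steps we are done.
\end{proof}

The next lemma combines the error bound of Maurey's sampling \cite{pisier} with linear constraints, in the manner of Beck--Fiala rounding \cite{bf}.

\begin{lem}\label{lem:round}
Let $\Phi_1,\dots,\Phi_p$ be vectors in a real Hilbert space, each at distance less than $R$ from a subspace $V$ with $\dim V\le M$, where $M\ge1$ is an integer. Every convex combination of them is within $R\sqrt{2/M}$ of a convex combination with at most $3M+1$ terms, repetitions allowed, whose coefficients are at most $1/M$.
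\end{lem}

\begin{proof}
By repeating vectors, we may assume that the given coefficients $x^0_j$ are at most $1/M$. Let $y_j$ be the component of $\Phi_j$ orthogonal to $V$. Minimize
\[
\Big\|\sum_j(x_j-x_j^0)y_j\Big\|^2-2R^2\sum_jx_j^2
\]
over all $x\in[0,1/M]^p$ with $\sum_jx_j=1$ and $\sum_j(x_j-x_j^0)\Phi_j\perp V$. The value at $x^0$ is negative. So at a minimizer the squared error is at most $2R^2\sum_jx_j^2\le2R^2/M$.

Suppose $q\ge2M+2$ coordinates of the minimizer lie in $(0,1/M)$. The perturbations of these coordinates that respect the equality constraints form a space of dimension at least $q/2$. On this space, the quadratic part of the objective has trace less than $qR^2-2R^2(q/2)=0$. So the objective is strictly concave in some admissible direction, contradicting minimality. Thus $q\le2M+1$, and at most $M$ further coordinates equal $1/M$.
\end{proof}

\begin{lem}\label{lem:one}
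Let $F\in E_\lambda$ vanish on $Z$, let $A>0$, and let $M\ge\lambda^d$ and $J\ge1$ be integers. There is a linear combination $N$ of $O(MJ)$ $\sigma_k$-blocks with
\[
\|F-N\|_{H^r(B)}\lesssim\lambda^r\|F\|_2\Big((\lambda^d/M)^{A}+J^{-(k+1-r)}\Big).
\]
\end{lem}

\begin{proof}
\emph{Step 1: a random spline.} Let $\beta$ be the centered cardinal B-spline of degree $k$, which is a combination of $k+2$ shifts of $\sigma_k$. Fix an even nonnegative $\eta\in C_c^\infty(-\frac12,\frac12)$ with integral $1$. For $\xi$ uniform in $[0,1]$, put
\[
\psi_\xi(z)=\sum_{l\in\mathbb Z}\eta\Big(\frac{l+\xi}{J}\Big)\beta(Jz-l-\xi),\qquad
\psi=\mathbb E\,\psi_\xi=\eta*\big(J\beta(J\,\cdot)\big).
\]
Both are supported in $[-k-1,k+1]$, and $\psi_\xi$ is a shallow network with $O(J)$ units. Uniformly in $J$, each derivative of $\psi$ is bounded, and $\widehat\psi\ge\cos(1)\sin(1)^{k+1}>0$ on $[1,2]$.

The transform $\widehat\beta$ has zeros of order $k+1$ on $2\pi\mathbb Z\setminus\{0\}$. By Poisson summation, the formulas for $\psi_\xi$ and $\psi$ therefore agree when $\eta$ is replaced by a polynomial of degree at most $k$. This is the Strang--Fix argument. Subtracting the Taylor polynomial of $\eta$ at the point of evaluation yields
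\begin{equation}\label{eq:spline}
\|(\psi_\xi-\psi)^{(q)}\|_\infty\lesssim J^{-(k+1-q)},\qquad0\le q\le k .
\end{equation}

\emph{Step 2: $F$ is an integral of $\psi$-blocks.} We adapt the ridgelet representation \cite{murata,candes}. Write $w(x)=\omega\cdot x+b$, and for $S\subseteq[m]$ define
\[
\nu_S(w)=\int_1^2e^{-\ii tb}\,(\ii t\lambda)^{-|S|}\Big(\frac t{2\pi}\Big)^d\,\frac{\widehat{F_S}(t\omega)}{\widehat\psi(t)}\,dt .
\]
It is supported in $\{|\omega|\le\lambda\}$. Plancherel's theorem and \eqref{eq:div} give $\|\nu_S\|_2\lesssim\|F\|_2$. Integrating first in $b$ and then in $\omega$, we get for all real $y$
\[
\int\psi(w(x)+y)\,\nu_S(w)\,dw=F_S(x)\int_1^2(\ii t\lambda)^{-|S|}e^{\ii ty}\,dt .
\]
For $x\notin Z$, put $\tau_j=t\lambda a_j(x)$. Taking the alternating sum that defines a block gives
\[
\int D_{\lambda h}[\psi,w](x)\,\nu_S(w)\,dw
=F(x)\int_1^2\frac{\prod_{j=1}^m(e^{\ii h_j\tau_j}-1)}{\prod_{j\in S}\ii\tau_j}\,dt .
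\]
Now multiply together the $m$ identities
\[
1=\frac{e^{\ii\tau_j}-1}{\ii\tau_j}-\int_0^1(e^{\ii h_j\tau_j}-1)\,dh_j .
\]
Expanding and taking real parts, we obtain
\begin{equation}\label{eq:rep}
F=\sum_{S\subseteq[m]}(-1)^{m-|S|}\iint D_{\lambda h}[\psi,w]\,\operatorname{Re}\nu_S(w)\,dw\,dh ,
\end{equation}
where $h_j=1$ for $j\in S$ and the other $h_j$ are integrated over $[0,1]$.

\emph{Step 3: selecting blocks.} Let $v(w,h)$ be the volume of the set of $x\in B$ at which some argument of $\psi$ in $D_{\lambda h}[\psi,w]$ lies in $[-k-1,k+1]$. For fixed $x,\omega,h$, the values of $b$ for which this happens have measure $O(1)$. Hence $\int_{|\omega|\le\lambda}v\,dw\lesssim\lambda^d$, and Cauchy--Schwarz gives
\[
K:=\sum_S\iint|\operatorname{Re}\nu_S|\sqrt v\,dw\,dh\lesssim\lambda^{d/2}\|F\|_2\le M^{1/2}\|F\|_2 .
\]
Blocks with $v=0$ vanish on $B$ and can be discarded. If $K=0$, take $N=0$. Otherwise \eqref{eq:rep} places $F/K$ in the closed convex hull, in $H^r(B)$, of the functions $\Phi=\pm D_{\lambda h}[\psi,w]/\sqrt v$. All arguments of $\psi$ have gradient of norm at most $(m+1)\lambda$, so $\|\Phi\|_{H^q(B)}\lesssim\lambda^q$ for each integer $q\ge0$.

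Apply a bounded Sobolev extension from $B$ to periodic functions on a larger cube, and truncate the Fourier series. This gives a space $V$ of dimension at most $M$ such that every $\Phi$ is within $O(M^{-(q-r)/d}\lambda^q)$ of $V$ in $H^r(B)$. For $q\ge r+Ad$, this distance is $O(\lambda^r(\lambda^d/M)^A)$. Apply Lemma \ref{lem:round} to a finite convex combination close enough to $F/K$. We obtain at most $3M+1$ functions $\Phi_j$ and coefficients $0\le x_j\le1/M$, summing to $1$, with
\[
\Big\|F-K\sum_jx_j\Phi_j\Big\|_{H^r(B)}\lesssim KM^{-1/2}\lambda^r(\lambda^d/M)^A .
\]

\emph{Step 4: passing to $\sigma_k$.} In each $\Phi_j$, replace $\psi$ by $\psi_{\xi_j}$, with the $\xi_j$ independent. The resulting changes $e_j$ are independent and have mean zero. By \eqref{eq:spline} and the normalization by $\sqrt v$, they satisfy $\|e_j\|_{H^r(B)}\lesssim\lambda^rJ^{-(k+1-r)}$. Since $\sum_jx_j^2\le1/M$, some outcome has
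\[
\Big\|K\sum_jx_je_j\Big\|_{H^r(B)}\lesssim KM^{-1/2}\lambda^rJ^{-(k+1-r)}.
\]
Take $N=K\sum_jx_j(\Phi_j+e_j)$ and use $KM^{-1/2}\lesssim\|F\|_2$.
\end{proof}

A convex polytope is \emph{simple} if each vertex lies on exactly $d$ facets. Convex polygons, boxes and simplices are simple.

\begin{thm}\label{thm:rate}
Let $s\ge1$ and $r<s<r+d(k+1-r)$.
\begin{enumerate}
\item If $u\in H^s(\R^d)$ has zero trace on each $H_i$, then for every $n\ge1$ there is a combination $N$ of $\sigma_k$-blocks, with at most $n$ units in total, such that
\[
\|u-N\|_{H^r(B)}\lesssim n^{-(s-r)/d}\|u\|_{H^s(\R^d)} .
\]
\item Let $\Omega$ be a bounded open simple convex polytope with facet hyperplanes $H_i$. For every $u\in H^s(\Omega)\cap H_0^1(\Omega)$ there is such an $N$, which vanishes on $\partial\Omega$, with
\[
\|u-N\|_{H^r(\Omega)}\lesssim n^{-(s-r)/d}\|u\|_{H^s(\Omega)} .
\]
\end{enumerate}
\end{thm}

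\begin{proof}
(1) Normalize $u$ and decompose it by Lemma \ref{lem:bands}. Put $\alpha=(s-r)/d$ and $\kappa=k+1-r$, so that $0<\alpha<\kappa$. Choose $\gamma,\varepsilon,A>0$ with $\gamma\kappa>\alpha$, $\gamma+\varepsilon<1$ and $\varepsilon A>\alpha$.

Fix an integer $\ell\ge0$. The terms $U_j$ with $j>\ell$ have total $H^r$ norm $O(2^{-\ell d\alpha})$, and we discard them. For $j\le\ell$, let $P_j=2^{(\ell-j)d}$ and apply Lemma \ref{lem:one} to $U_j$ with
\[
\lambda=C2^j,\qquad M=\lceil\lambda^dP_j^\varepsilon\rceil,\qquad J=\lceil P_j^\gamma\rceil .
\]
The number of units is $O\big(2^{\ell d}\sum_jP_j^{\gamma+\varepsilon-1}\big)=O(2^{\ell d})$. The error is
\[
O\Big(2^{-\ell d\alpha}\sum_{j\le\ell}\big(P_j^{\alpha-\varepsilon A}+P_j^{\alpha-\gamma\kappa}\big)\Big)=O(2^{-\ell d\alpha}).
\]
Choose $2^{\ell d}$ comparable to a small multiple of $n$. For bounded $n$, take $N=0$.

(2) We extend $u$ so that (1) applies. By simplicity, the facet hyperplanes through any point of $\overline\Omega$ have independent normals. In suitable affine coordinates centered at that point, a small box meets no other $H_i$, and within the box $\Omega$ is $\{x_1,\dots,x_q>0\}$ for some $q\ge0$. By a partition of unity we may assume that $u$ is supported in such a box.

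Extend across $x_1=0,\dots,x_q=0$ in turn by the Hestenes reflection $f(-t)=\sum_{l=1}^pc_lf(lt)$, $t>0$, where $p>s+1$ and the $c_l$ match the derivatives of order less than $p$ at $0$. This operator is bounded on Sobolev spaces of integer order at most $p$, and hence on $H^s$ by interpolation. It keeps the support in the box, and it commutes with traces on the other coordinate hyperplanes. So the extension has zero trace on every $H_i$.
\end{proof}

The exponent is the one obtained in \cite{msx,lmx} without boundary conditions. What Theorem \ref{thm:rate} contributes is that this exponent is reached with exact boundary values. The parameters $(w,h)$ of a block are unconstrained, so we get a shallow Ritz method with neither a penalty nor a cutoff.

\begin{cor}
Let $\Omega$ be as in Theorem \ref{thm:rate}(2) and $f\in L^2(\Omega)$. Suppose the minimizer $u$ of $\mathcal E(v)=\int_\Omega\frac12|\nabla v|^2-fv$ over $H_0^1(\Omega)$ lies in $H^s(\Omega)$, with $1<s<1+dk$. If $N_n$ minimizes $\mathcal E$ over linear combinations of $n$ $\sigma_k$-blocks up to an additive $O(n^{-2(s-1)/d})$, then
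\[
\|u-N_n\|_{H^1(\Omega)}=O(n^{-(s-1)/d}).
\]
\end{cor}

\begin{proof}
Every competitor $N$ lies in $H_0^1(\Omega)$, so $\mathcal E(N)-\mathcal E(u)=\frac12\|\nabla(N-u)\|_{L^2(\Omega)}^2$. Apply Theorem \ref{thm:rate} with $r=1$ and Poincar\'e's inequality.
\end{proof}

\section{Conclusion}
We have characterized the activations that give universal approximation with zero boundary values. On a convex polytope, every non-polynomial activation works with one hidden layer. An activation works on all bounded open sets exactly when it has a dead zone. Although a nonzero shallow network cannot have compact support, it can vanish on any finite set of hyperplanes, and for ReLU$^k$ this preserves the Sobolev approximation exponent.

Several questions remain. A block has $2^m$ units, so our constants are at least exponential in the number of facets, and we make no claim about training. On non-simple polytopes our rate needs an extension that vanishes on the facet hyperplanes, and on non-convex polygons we prove density without a rate. It would also be interesting to describe the non-convex polytopes in dimension three and above on which one hidden ReLU layer suffices.

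\section*{Acknowledgements}
The idea of removing invariant terms by successive differences is taken from \cite{lu}, where the proof is credited to Fedor Petrov. Differentiating a neuron in its weights to produce polynomials is a classical device \cite{llps,mhaskar}. The alternating cube of weights in a block is the switching component of discrete tomography \cite{mps}.

\end{document}
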